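\documentclass{article}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\osc}{osc}

\begin{document}

\title{Necessary Optimality Conditions for the Dead Oil Isotherm
Problem in Any Dimension, Down to the Critical Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Necessary optimality conditions for the uniformly parabolic dead oil
isotherm system were known in the plane, for smooth coefficients and
a cost penalizing both the time derivative of the control and its
$L^q$ norm, $q>2$. We prove them in every dimension $n\ge2$, with
bounded Lipschitz mobilities and convex control constraints, for all
$q>1$ with $q\ge q_*$. The threshold $q_*$ is explicit, and equals
$(n+2)/2$ if the time derivative is not penalized. For each $q<q_*$
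the conclusion fails for a problem with at most one linear
constraint. We also show that $(n+2)/2$ is the least Lebesgue
exponent of the control that guarantees uniqueness of the state.
\end{abstract}


\section{Introduction}

This paper concerns the control of the dead oil isotherm system
\begin{equation}
\label{P}
\begin{cases}
\partial_t u-\Delta\varphi(u)=\dv\left(g(u)\nabla p\right)
& \text{in } Q_T=\Omega\times(0,T),\\
\partial_t p-\dv\left(d(u)\nabla p\right)=f & \text{in } Q_T,\\
u|_{\partial\Omega}=p|_{\partial\Omega}=0,\quad
u|_{t=0}=u_0,\quad p|_{t=0}=p_0,
\end{cases}
\end{equation}
in a bounded domain $\Omega\subset\mathbb{R}^n$, $n\ge2$, of class
$C^2$. The system describes oil displaced by water in a porous rock
\cite{mad}. The unknowns are the reduced saturation $u$ and the
global pressure $p$, and the control $f$ represents the wells. To
bring the reservoir close to a desired state $(U,P)$, one minimizes
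\begin{equation}
\label{eq:cf}
J(u,p,f)=\frac12\|u-U\|_{2,Q_T}^2+\frac12\|p-P\|_{2,Q_T}^2
+\frac{\beta_1}{2}\|f\|_{q,Q_T}^{q}
+\frac{\beta_2}{2}\|\partial_t f\|_{2,Q_T}^2
\end{equation}
over $f$ in a closed convex set $K$. Here $q>1$, $\beta_1>0$ and
$\beta_2\ge0$.

Sidi Ammi and Torres studied existence and regularity of optimal
solutions in \cite{ST1}. In \cite{ST2} they derived an optimality
system with adjoint states in $W^{2,1}_2(Q_T)$. Their theorem is for
$n=2$, $q=2q_0>2$, $\beta_2>0$ and unconstrained controls, and its
proof involves $\varphi'''$ and $g''$. Time-discrete and stationary
versions followed in \cite{ST3,SMT}. A reservoir, however, is
three-dimensional, and tabulated mobilities are only piecewise
smooth. One would also like to know how much penalization is really
needed. We show that this is governed by the exponent
\begin{equation}
\label{eq:qstar}
q_*=\begin{cases}
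\frac{n+2}{2} & \text{if } \beta_2=0,\\[2pt]
\min\left\{\frac{n+2}{2},\,\max\left\{\frac n2,\,n-2\right\}\right\}
& \text{if } \beta_2>0 .
\end{cases}
\end{equation}
Suppose that $\varphi\in C^1$, that $g$ and $d$ are bounded and
Lipschitz, and that $\varphi'$ and $d$ lie between positive
constants. Let the initial data be Lipschitz and vanish on
$\partial\Omega$, and let $U,P\in L^2(Q_T)$. Our results are as
follows.
\begin{itemize}
\item If $q\ge q_*$, every local minimizer satisfies the optimality
system with adjoint states in $W^{2,1}_2(Q_T)$, where $(g',d')$ is
understood in the sense of Clarke (Theorem~\ref{thm:main}). No
smallness is assumed. This covers the functional of \cite{ST2} for
$n=3$ and $n=4$, even with $q=2$, and the standard quadratic cost
($q=2$, $\beta_2=0$) for $n=2$. If $K$ is bounded in $L^\infty$,
every $q>1$ is allowed in every dimension.
\item For each $q\in(1,q_*)$ the conclusion fails for some $P$ and
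some $K$ defined by at most one linear inequality, whenever
$g,d\in C^1$, $g(0)=g'(0)=0\ne d'(0)$ and $u_0=p_0=0$
(Theorem~\ref{thm:sharp}).
\item The weak solution of \eqref{P} is unique if
$f\in L^{(n+2)/2}(Q_T)$ (Theorem~\ref{thm:diff}). There are smooth
coefficients and a control lying in every $L^q(Q_T)$, $q<(n+2)/2$,
for which it is not (Theorem~\ref{thm:nonuniq}).
\end{itemize}
Thus $q_*$ is optimal for the class of problems with convex
constraints. For unconstrained problems with $q<q_*$ we give a
counterexample only when $q=2$, $\beta_2=0$ and $n\ge7$, and we do
not settle the other cases.

The approach of \cite{ST1,ST2}, like that of Lee and Shilkin
\cite{LS} for the planar thermistor, rests on strong solutions.
Optimality conditions are also known for the three-dimensional
thermistor \cite{MMR}, for scalar quasilinear parabolic equations
\cite{BN,CC}, and for scalar elliptic equations with a nonsmooth
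coefficient \cite{CNR}. None of these covers \eqref{P}. Global
solvability of triangular systems in any dimension, for regular
data, was studied by Amann \cite{Amann} and by Le and Nguyen
\cite{LN}. Choquet, Rosier and Rosier \cite{CRR} derive uniqueness
for cross-diffusion systems from a Meyers estimate reaching the
exponent $4$.

In our range the state need not be bounded, and we work with weak
solutions only. We combine the De Giorgi--Nash estimate with an
arbitrarily small Meyers gain to place $\nabla u$ and $\nabla p$ in a
vanishing Morrey class. An inequality of Krylov \cite{Krylov} then
makes the adjoint system solvable, and Holmgren's duality argument
gives uniqueness and differentiability. Nonsmooth mobilities are
handled by Barbu's adapted penalization \cite{Barbu}. The use of a
self-similar force to produce non-uniqueness comes from fluid
mechanics \cite{Vishik,ABC}, although our construction needs no
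spectral analysis. Non-uniqueness for other cross-diffusion systems
was recently shown in \cite{CJSY,EP}.


\section{Preliminaries}

\subsection{Notation and Functional Spaces}

We write $\|\cdot\|_{s,E}$ for the norm of $L^s(E)$, and omit $E$
when $E=Q_T$. The space $W^{2,1}_2(Q_T)$ consists of the functions
$z$ with $z,\nabla z,\nabla^2z,\partial_tz\in L^2(Q_T)$. We set
\begin{gather*}
X:=L^2(0,T;H^{-1}(\Omega)),\qquad
V:=\{z\in L^2(0,T;H^1_0(\Omega)):\partial_tz\in X\},\\
W:=\{z\in W^{2,1}_2(Q_T): z|_{\partial\Omega}=0,\ z|_{t=T}=0\},\\
\Upsilon:=L^q(Q_T)\ \text{ if }\beta_2=0,\qquad
\Upsilon:=\{f\in L^q(Q_T):\partial_tf\in L^2(Q_T)\}\
\text{ if }\beta_2>0 .
\end{gather*}
By the Aubin--Lions lemma, the embeddings $V\subset L^2(Q_T)$ and
$W\subset L^2(0,T;H^1_0(\Omega))$ are compact. Let $N(f)$ be the sum
of the last two terms of \eqref{eq:cf}. This is a convex $C^1$
functional on the reflexive space $\Upsilon$, with
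\[
N'(f)h=\int_{Q_T}\Big(\frac{q\beta_1}{2}|f|^{q-2}fh
+\beta_2\,\partial_tf\,\partial_th\Big).
\]
Our hypotheses are the following.
\begin{description}
\item[(H1)] $\varphi\in C^1(\mathbb{R})$, $g$ and $d$ are Lipschitz,
$0<c_1\le\varphi'\le c_2$, $c_1\le d\le c_2$, and
$|g|,|g'|,|d'|\le c_2$ a.e.
\item[(H2)] $u_0,p_0$ are Lipschitz on $\bar\Omega$ and vanish on
$\partial\Omega$, and $U,P\in L^2(Q_T)$.
\item[(H3)] $K\subset\Upsilon$ is nonempty, closed and convex. Either
$q\ge q_*$, or $K$ is bounded in $L^{\bar q}(Q_T)$ for some
$\bar q>(n+2)/2$.
\end{description}
The lower bound on $\varphi'$ and the bounds on $g,g'$ are not in
the printed hypotheses of \cite{ST1,ST2}. They are used in the
estimates there, and we make them explicit.

A \emph{weak solution} of \eqref{P} is a pair $(u,p)\in V\times V$
that takes the initial values and satisfies the equations in the
sense of distributions. If also $f\in K$, the triple $(u,p,f)$ is
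\emph{admissible}. An admissible triple $(\bar u,\bar p,\bar f)$ is a
\emph{local minimizer} if, for some $\rho>0$, it minimizes $J$ among
the admissible triples with $\|f-\bar f\|_\Upsilon\le\rho$.

The letter $Y$ always denotes one of the spaces
\begin{equation}
\label{eq:Y}
L^{(n+2)/2}(Q_T),\qquad
C([0,T];L^s(\Omega))\quad(1<s<\infty,\ s\ge n/2).
\end{equation}
By Sobolev's inequality, $Y$ embeds continuously in $X$.

\begin{lemma}
\label{lem:Y}
Under (H3), $K$ is contained in one of the spaces $Y$. The inclusion
is continuous for the norm of $\Upsilon$ and maps bounded sets to
bounded sets.
\end{lemma}

\begin{proof}
If $q\ge(n+2)/2$, or if $K$ is bounded in $L^{\bar q}$, take
$Y=L^{(n+2)/2}(Q_T)$ and use H\"older's inequality. Otherwise
$\beta_2>0$ and $q\ge\max\{n/2,n-2\}$. Then $s=\min\{q,1+q/2\}$
satisfies $s>1$ and $s\ge n/2$. Since $s\le q$ and $2(s-1)\le q$,
every smooth $f$ obeys
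\[
\sup_t\|f(t)\|_{s,\Omega}^s\le\frac1T\|f\|_s^s
+s\int_{Q_T}|f|^{s-1}|\partial_tf|\le C\|f\|_\Upsilon^s .
\]
Smooth functions are dense in $\Upsilon$ (reflect in $t$, extend by
zero in $x$, and mollify). Hence $\Upsilon$ embeds in
$C([0,T];L^s(\Omega))$.
\end{proof}

Functions on $Q_T$ are extended by zero unless we say otherwise. Let
$C_r=B_r(x_*)\times(t_*-r^2,t_*)$ denote a parabolic cylinder. For
$2\le m\le n+2$ put
\[
[b]_{m,r}:=\sup r^{1-\frac{n+2}{m}}\|b\|_{m,C_r},\qquad
\{h\}_r:=\sup r^{1-\frac n2}\|h\|_{2,C_r},
\]
with suprema over all $(x_*,t_*)\in\mathbb{R}^{n+1}$. We call a
family $\mathcal{B}$ of vector fields on $Q_T$ \emph{tame} if
\[
\lim_{r\to0}\ \sup_{b\in\mathcal{B}}\,[b]_{m,r}=0
\quad\text{for some } m\in(2,n+2].
\]
By H\"older's inequality this persists when $m$ is decreased. A
covering of $Q_T$ shows that a tame family is bounded in $L^m(Q_T)$,
so $[b]_{m,r}$ is bounded uniformly in $b\in\mathcal{B}$ and $r>0$.
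Bounded subsets of $L^\infty$ are tame. Tameness is preserved by sums
and by multiplication by uniformly bounded functions.


\subsection{Coercive Estimate}

We use Krylov's parabolic version of the Chiarenza--Frasca
inequality.

\begin{lemma}[{\cite[Theorem 4.1]{Krylov}}]
\label{lem:krylov}
Let $2<m\le n+2$. For every measurable $b$ and every
$z\in C_c^\infty(\mathbb{R}^{n+1})$,
\[
\big\||b|\,|\nabla z|\big\|_{2,\mathbb{R}^{n+1}}
\le C(n,m)\,\sup_{r>0}\,[b]_{m,r}\,
\big(\|\nabla^2z\|_{2,\mathbb{R}^{n+1}}
+\|\partial_tz\|_{2,\mathbb{R}^{n+1}}\big).
\]
\end{lemma}

It yields a solvability result for triangular systems whose leading
coefficients are merely measurable.

\begin{lemma}
\label{lem:coercive}
Let $\mathcal{B}$ be tame and $b_1,\dots,b_4\in\mathcal{B}$. Let
$a_1,a_2,a_3$ be measurable, with $a_1,a_2\in[c_1,c_2]$ and
$|a_3|\le c_2$. Then
\[
\mathcal{L}(e,w)=
\begin{pmatrix}
\partial_te+a_1\Delta e+b_1\cdot\nabla e+b_2\cdot\nabla w\\
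\partial_tw+a_2\Delta w+a_3\Delta e+b_3\cdot\nabla e+b_4\cdot\nabla w
\end{pmatrix}
\]
is an isomorphism of $W\times W$ onto $L^2(Q_T)^2$. The norm of its
inverse is bounded in terms of $\Omega,T,c_1,c_2$ and $\mathcal{B}$.
\end{lemma}

\begin{proof}
Let $m$ be an exponent of tameness, $2<m_1<m$, and
$b^k=b\mathbf{1}_{\{|b|>k\}}$. Then $[b^k]_{m_1,r}\le C[b]_{m,r}$ for
all $r$, and
\[
[b^k]_{m_1,r}\le\rho^{1-\frac{n+2}{m_1}}\,k^{1-\frac m{m_1}}\,
\|b\|_m^{m/m_1}\qquad(r\ge\rho).
\]
Taking first $\rho$ small and then $k$ large makes
$\sup_r[b^k]_{m_1,r}$ as small as we wish, uniformly on
$\mathcal{B}$. Apply Lemma~\ref{lem:krylov}, by density, to an
extension of $z\in W$ to $W^{2,1}_2(\mathbb{R}^{n+1})$. We find that
for each $\varepsilon>0$ there is $k_\varepsilon$ with
\begin{equation}
\label{eq:form}
\big\||b|\,|\nabla z|\big\|_2\le\varepsilon\|z\|_W
+k_\varepsilon\|\nabla z\|_2\qquad(b\in\mathcal{B},\ z\in W).
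\end{equation}

Let $\lambda\ge0$, $z\in W$ and
$F=\partial_tz+a_i\Delta z-\lambda z$, with $i=1$ or $2$.
Multiplication by $\Delta z$ gives
\[
\tfrac12\|\nabla z(0)\|_{2,\Omega}^2+c_1\|\Delta z\|_2^2
+\lambda\|\nabla z\|_2^2\le\|F\|_2\|\Delta z\|_2 .
\]
Since $\int_{Q_T}z\,\partial_tz\le0$, we also have
$\|\partial_tz\|_2\le\|\partial_tz-\lambda z\|_2\le C\|F\|_2$. By
elliptic regularity,
$\|z\|_W+\sqrt\lambda\|\nabla z\|_2\le C\|F\|_2$ with $C$ independent
of $\lambda$. Use this for $e$, and then for $w$, moving
$a_3\Delta e$ to the right-hand side. With $Z=(e,w)$ and
\eqref{eq:form} we get
\[
\|Z\|_{W\times W}+\sqrt\lambda\|\nabla Z\|_2\le
C\big(\|(\mathcal{L}-\lambda)Z\|_2+\varepsilon\|Z\|_{W\times W}
+k_\varepsilon\|\nabla Z\|_2\big).
\]
The last two terms are absorbed if we fix $\varepsilon$ small and
then $\lambda$ large. The estimate is uniform along the segment
joining $\mathcal{L}$ to a pair of backward heat operators. By the
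method of continuity, $\mathcal{L}-\lambda$ is an isomorphism.
Finally,
$(\mathcal{L}-\lambda)(\exp(\lambda t)Z)=\exp(\lambda t)\mathcal{L}Z$.
\end{proof}


\subsection{Existence of Optimal Solutions}

The arguments of this subsection are standard; compare \cite{ST1}.

\begin{lemma}
\label{lem:exist}
Assume (H1), and let $u_0,p_0\in L^2(\Omega)$ and $f\in X$.
\begin{enumerate}
\item[(i)] Problem \eqref{P} has a weak solution.
\item[(ii)] Let $g_k\to g$ and $d_k\to d$ uniformly, with (H1) valid
for the same constants, and let $f_k\rightharpoonup f$ in $X$. Then
any corresponding weak solutions $(u_k,p_k)$ have a subsequence
converging in $L^2(Q_T)^2$ and a.e.\ to a weak solution $(u,p)$ of
\eqref{P}. If $f_k\to f$ in $X$, then also $\nabla p_k\to\nabla p$ in
$L^2(Q_T)$ along this subsequence.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given $v\in L^2(Q_T)$, solve in turn
\[
\partial_tp-\dv(d(v)\nabla p)=f,\qquad
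\partial_tu-\dv(\varphi'(v)\nabla u)=\dv(g(v)\nabla p),
\]
with the initial and boundary values of \eqref{P}. The energy
inequality gives
\begin{equation}
\label{eq:energy}
\|u\|_V+\|p\|_V\le
C\big(\|f\|_X+\|u_0\|_{2,\Omega}+\|p_0\|_{2,\Omega}\big),
\end{equation}
with $C$ independent of $v$. So the map $v\mapsto u$ has relatively
compact range in $L^2(Q_T)$. If $v_k\to v$ a.e., the coefficients
converge boundedly a.e., and weak limits of $(u_k,p_k)$ solve the
uniquely solvable linear problems for $v$. The map is therefore
continuous, and Schauder's theorem gives a fixed point.

(ii) By \eqref{eq:energy} a subsequence converges weakly in
$V\times V$, strongly in $L^2$ and a.e. We pass to the limit in the
equations as in (i). The energy inequality for $p_k-p$ gives
\[
\|\nabla(p_k-p)\|_2\le
C\big(\|(d_k(u_k)-d(u))\nabla p\|_2+\|f_k-f\|_X\big),
\]
and the last assertion follows by dominated convergence.
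\end{proof}

\begin{theorem}
\label{thm:exist}
Under (H1)--(H3), $J$ attains its minimum on the set of admissible
triples.
\end{theorem}

\begin{proof}
Admissible triples exist by Lemmas~\ref{lem:Y} and~\ref{lem:exist}.
The controls of a minimizing sequence are bounded in $\Upsilon$,
hence in $X$. A subsequence converges weakly in both spaces to an
element of $K$. Lemma~\ref{lem:exist}(ii) and the weak lower
semicontinuity of $N$ finish the proof.
\end{proof}


\subsection{Regularity of Solutions}

The next result applies to all weak solutions, optimal or not.

\begin{theorem}
\label{thm:reg}
Assume (H2), fix $c_1,c_2$, and let $\mathcal{F}$ be a compact subset
of one of the spaces $Y$. Consider all weak solutions of \eqref{P}
with $f\in\mathcal{F}$ and with any coefficients satisfying (H1).
Their gradients $\nabla u,\nabla p$ form a tame family.
\end{theorem}

The proof rests on an estimate for the scalar problem
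\begin{equation}
\label{eq:lin}
\partial_tz-\dv(a\nabla z)=h+\dv G,\qquad z|_{\partial\Omega}=0,
\end{equation}
where $a$ is measurable and $c_1\le a\le c_2$. Solutions have finite
energy and are extended by zero for $x\notin\Omega$. We recall two
classical facts, with constants depending only on $\Omega,c_1,c_2$.
\begin{description}
\item[(A)] (Meyers estimate, \cite[Ch.~2]{blp}.) There is
$m_0\in(2,2+4/n]$ with the following property. If $h=0$ and $z$
solves \eqref{eq:lin} with zero initial value on a time interval $I$
of length at most $16$, then
$\|\nabla z\|_{m,\Omega\times I}\le C\|G\|_{m,\Omega\times I}$ for
$2\le m\le m_0$.
\item[(B)] (De Giorgi--Nash estimate up to the boundary,
\cite[Ch.~III, \S\S8,~10]{lsu}.) There is $\alpha\in(0,1)$ with the
following property. If $z$ solves \eqref{eq:lin} in
$\Omega\times\mathbb{R}$ and $h,G$ vanish in $C_R$, then $z$ is
continuous in $C_R$, and for cylinders with the same $(x_*,t_*)$,
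\[
\osc_{C_\rho}z\le C(\rho/R)^\alpha R^{-\frac{n+2}{2}}\|z\|_{2,C_R}
\qquad(0<\rho\le R/2).
\]
\end{description}

\begin{lemma}
\label{lem:morrey}
Let $2\le m\le m_0$, $G\in L^m(Q_T)^n$ and $h\in L^2(Q_T)$. If
$z\in V$ solves \eqref{eq:lin} in $Q_T$ with $z(0)=0$, then
\begin{equation}
\label{eq:morrey}
[\nabla z]_{m,r}\le C\sum_{j\ge2}2^{-j\alpha}D(2^jr)
\quad(0<r\le1),\qquad D(R):=[G]_{m,R}+\{h\}_R .
\end{equation}
\end{lemma}

\begin{proof}
We first include $h$ in (A). Let $|I|=\rho^2\le16$, and let $y$ solve
the Dirichlet problem $\partial_ty-\Delta y=h$ on $I$ with zero
initial value. The norms of $\nabla y$ in $L^\infty(I;L^2)$ and in
$L^2(I;H^1)$ are at most $C\|h\|_{2,\Omega\times I}$. Hence
\[
\|\nabla y\|_{2+4/n,\Omega\times I}
+\rho^{-1}\|\nabla y\|_{2,\Omega\times I}
\le C\|h\|_{2,\Omega\times I}.
\]
If $\tilde z$ solves \eqref{eq:lin} on $I$ with zero initial value,
then $\tilde z-y$ solves it with right-hand side
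$\dv(G+(a-1)\nabla y)$. Interpolation and (A) give
\begin{equation}
\label{eq:meyers}
\rho^{1-\frac{n+2}m}\|\nabla\tilde z\|_{m,\Omega\times I}\le
C\big(\rho^{1-\frac{n+2}m}\|G\|_{m,\Omega\times I}
+\rho^{1-\frac n2}\|h\|_{2,\Omega\times I}\big).
\end{equation}

Now put $a=c_1$ for $t\notin(0,T)$, and continue $z$ as a solution
on $\Omega\times\mathbb{R}$ that vanishes for $t<0$. Fix $(x_*,t_*)$
and write $R_j=2^jr$. Let $z_j$ be the solution, zero for $t<0$,
whose data are $(h,G)$ restricted to $C_{R_2}$ if $j=2$, and to
$C_{R_j}\setminus C_{R_{j-1}}$ if $j\ge3$. For $t<t_*$ we have
$z=\sum_{j\ge2}z_j$, and the sum is finite. By \eqref{eq:meyers},
\[
r^{1-\frac{n+2}m}\|\nabla z_2\|_{m,C_r}\le CD(R_2).
\]

Let $j\ge3$. The function $z_j$ vanishes for $t<t_*-R_j^2$. The
energy inequality and H\"older's inequality give
\[
\sup_{t<t_*}\|z_j(t)\|_{2,\Omega}\le
C\big(\|G\|_{2,C_{R_j}}+R_j\|h\|_{2,C_{R_j}}\big)
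\le CR_j^{n/2}D(R_j).
\]
The data of $z_j$ vanish in $C_{R_{j-1}}$, so (B) yields
\[
O_j:=\osc_{C_{2r}}z_j\le C2^{-j\alpha}D(R_j).
\]
Let $\kappa$ be a value of $z_j$ in $C_{2r}$, chosen equal to $0$ if
$B_{2r}(x_*)\not\subset\Omega$. Then $|z_j-\kappa|\le O_j$ in
$C_{2r}$. Take a cutoff $0\le\eta\le1$ that equals $1$ on $C_r$,
vanishes near the parabolic boundary of $C_{2r}$, and satisfies
$|\nabla\eta|^2+|\partial_t\eta|\le Cr^{-2}$. Testing with
$\eta^2(z_j-\kappa)$ gives
$\|\eta\nabla z_j\|_{2,C_{2r}}\le Cr^{n/2}O_j$. Moreover,
$\eta^2(z_j-\kappa)$ solves \eqref{eq:lin} on $(t_*-4r^2,t_*)$ with
zero initial value and data
\[
h_j=(z_j-\kappa)\partial_t(\eta^2)-a\nabla z_j\cdot\nabla(\eta^2),
\qquad G_j=-a(z_j-\kappa)\nabla(\eta^2).
\]
These satisfy $\|h_j\|_{2,C_{2r}}\le Cr^{n/2-1}O_j$ and
$\|G_j\|_{m,C_{2r}}\le Cr^{(n+2)/m-1}O_j$. By \eqref{eq:meyers},
$r^{1-(n+2)/m}\|\nabla z_j\|_{m,C_r}\le CO_j$. Summing over $j$
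proves \eqref{eq:morrey}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Suppose that $G$ ranges over a tame family and that $\{h\}_r\to0$
uniformly as $r\to0$. For $m>2$ close to $2$, the function $D$ is
then uniformly bounded and tends to zero uniformly at $0$. By
\eqref{eq:morrey} and dominated convergence, $\nabla z$ ranges over a
tame family.

If $Y=L^{(n+2)/2}(Q_T)$, then
$\{f\}_r\le C\sup\|f\|_{(n+2)/2,C_r}$. This tends to zero uniformly
on the compact set $\mathcal{F}$. If $Y=C([0,T];L^s(\Omega))$, write
$f=\dv G_f$ with $G_f=\nabla\Delta^{-1}f$, using the Dirichlet
Laplacian. There is a finite $\sigma>2$, $\sigma\ge n$, with
$W^{1,s}(\Omega)\subset L^\sigma(\Omega)$. The set
$\{G_f(t):f\in\mathcal{F},\ 0\le t\le T\}$ is compact in
$L^\sigma(\Omega)^n$. So for $2<m\le\min\{\sigma,n+2\}$,
\[
[G_f]_{m,r}\le Cr^{1-\frac n\sigma}\sup_{x,t}
\|G_f(t)\|_{\sigma,B_r(x)}\longrightarrow0
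\]
uniformly on $\mathcal{F}$.

Now $p-p_0$ solves \eqref{eq:lin} with $a=d(u)$ and right-hand side
$f+\dv(a\nabla p_0)$. In both cases the fields $\nabla p$ therefore
form a tame family. Next, $u-u_0$ solves \eqref{eq:lin} with
$a=\varphi'(u)$, $h=0$ and $G=g(u)\nabla p+a\nabla u_0$. Hence so do
the fields $\nabla u$.
\end{proof}


\section{Main Results}

Given $u,p\in V$ and measurable functions $a\in[c_1,c_2]$ and
$\gamma,\delta\in[-c_2,c_2]$, we introduce the operator
\[
\mathcal{A}[u,p;a,\gamma,\delta](e,w):=
\begin{pmatrix}
\partial_te+a\Delta e-\nabla p\cdot(\gamma\nabla e+\delta\nabla w)\\
\partial_tw+\dv\big(d(u)\nabla w+g(u)\nabla e\big)
\end{pmatrix}.
\]

\subsection{G\^ateaux Differentiability}

\begin{theorem}
\label{thm:diff}
Assume (H1) and (H2), and let $Y$ be one of the spaces \eqref{eq:Y}.
For each $f\in Y$, problem \eqref{P} has exactly one weak solution
$(u,p)$. If moreover $g,d\in C^1$, then
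\[
I(f):=\tfrac12\|u-U\|_2^2+\tfrac12\|p-P\|_2^2
\]
is G\^ateaux differentiable on $Y$, and $I'(f)h=-\int_{Q_T}wh$. Here
$(e,w)$ is the unique solution in $W\times W$ of
\begin{equation}
\label{eq:adjC1}
\mathcal{A}[u,p;\varphi'(u),g'(u),d'(u)](e,w)=(u-U,\,p-P).
\end{equation}
\end{theorem}

The proof requires a continuity property of $\mathcal{A}^{-1}$.

\begin{lemma}
\label{lem:cont}
Let $\mathcal{A}=\mathcal{A}[u,p;a,\gamma,\delta]$. Let
$\mathcal{A}_k=\mathcal{A}[u_k,p_k;a_k,\gamma_k,\delta_k]$ be formed
with functions $g_k,d_k$ that satisfy (H1) with the same constants as
$g,d$. Suppose that the gradients of $u,p$ and of all $u_k,p_k$ form
a tame family. Then these operators are isomorphisms of $W\times W$
onto $L^2(Q_T)^2$. Suppose also that
\begin{gather*}
(g_k,d_k)\to(g,d)\ \text{uniformly},\qquad
(u_k,a_k)\to(u,a)\ \text{a.e.},\\
\nabla p_k\to\nabla p\ \text{and}\ R_k\to R\ \text{in } L^2,\qquad
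(\gamma_k,\delta_k)\overset{*}{\rightharpoonup}(\gamma,\delta)\
\text{in } L^\infty .
\end{gather*}
Then $\mathcal{A}_k^{-1}R_k\rightharpoonup\mathcal{A}^{-1}R$ in
$W\times W$.
\end{lemma}

\begin{proof}
Expand the divergence and note that
$|\nabla d_k(u_k)|,|\nabla g_k(u_k)|\le c_2|\nabla u_k|$.
Lemma~\ref{lem:coercive} shows that all the operators are
isomorphisms with uniformly bounded inverses. Let $(e,w)$ be the weak
limit of a subsequence of $(e_k,w_k)=\mathcal{A}_k^{-1}R_k$. The
gradients converge strongly in $L^2$, so
$\nabla p_k\cdot\nabla e_k$ and $\nabla p_k\cdot\nabla w_k$ converge
strongly in $L^1$. Their products with $\gamma_k$ and $\delta_k$
therefore converge in distributions to
$\gamma\nabla p\cdot\nabla e$ and $\delta\nabla p\cdot\nabla w$. In
the remaining terms, taken in divergence form in the second row, the
coefficients converge boundedly a.e. Thus $\mathcal{A}(e,w)=R$. The
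limit is unique, so the whole sequence converges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diff}]
Existence is given by Lemma~\ref{lem:exist}. Let $(u,p)$ and
$(\tilde u,\tilde p)$ be weak solutions for $f,\tilde f\in Y$, and
put $v=\tilde u-u$, $\pi=\tilde p-p$. Where $v\ne0$, define
$a,\gamma,\delta$ by
\[
\varphi(\tilde u)-\varphi(u)=av,\qquad g(\tilde u)-g(u)=\gamma v,
\qquad d(\tilde u)-d(u)=\delta v .
\]
Where $v=0$, let $a=\varphi'(u)$, and let
$(\gamma,\delta)=(g'(u),d'(u))$ if $g,d\in C^1$ and
$(\gamma,\delta)=0$ otherwise. Then
\begin{align*}
\partial_tv-\Delta(av)
-\dv\big(g(\tilde u)\nabla\pi+\gamma v\nabla p\big)&=0,\\
\partial_t\pi-\dv\big(d(\tilde u)\nabla\pi+\delta v\nabla p\big)
&=\tilde f-f .
\end{align*}
Put $\tilde{\mathcal{A}}=\mathcal{A}[\tilde u,p;a,\gamma,\delta]$. By
Theorem~\ref{thm:reg} and Lemma~\ref{lem:cont}, this is an
isomorphism of $W\times W$ onto $L^2(Q_T)^2$. Test the two equations
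with $e,w\in W$, add, and integrate by parts. There are no boundary
terms, because $av,\pi\in L^2(0,T;H^1_0(\Omega))$ and
$v(0)=\pi(0)=e(T)=w(T)=0$. We obtain
\begin{equation}
\label{eq:dual}
\int_{Q_T}(v,\pi)\cdot\tilde{\mathcal{A}}(e,w)
=-\int_{Q_T}(\tilde f-f)\,w .
\end{equation}
If $\tilde f=f$, the choice $(e,w)=\tilde{\mathcal{A}}^{-1}(v,\pi)$
gives $v=\pi=0$. This proves uniqueness.

Now let $g,d\in C^1$ and $h\in Y$. Take $\tilde f=f+\tau_kh$ with
$0\ne\tau_k\to0$, and denote the corresponding states and operators
by $(u_k,p_k)$ and $\mathcal{A}_k$. Put
\[
(e_k,w_k)=\mathcal{A}_k^{-1}
\Big(\frac{u_k+u}{2}-U,\ \frac{p_k+p}{2}-P\Big).
\]
Then \eqref{eq:dual} becomes the exact formula
\[
I(f+\tau_kh)-I(f)=-\tau_k\int_{Q_T}w_kh .
\]
The controls $f$ and $f+\tau_kh$ form a compact subset of $Y$, so the
gradients of their states form a tame family. By
Lemma~\ref{lem:exist}(ii) and uniqueness, a subsequence of
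$(u_k,p_k)$ tends to $(u,p)$ in $L^2$ and a.e. Along it the
difference quotients tend a.e.\ to $\varphi'(u),g'(u),d'(u)$.
Lemma~\ref{lem:cont} gives $w_k\rightharpoonup w$ in $W$, with $w$ as
in \eqref{eq:adjC1}. Since $(\tau_k)$ was arbitrary and $Y$ embeds in
$X$, the theorem follows.
\end{proof}


\subsection{Necessary Optimality Conditions}

The Clarke derivative of the Lipschitz curve $(g,d)$ is
\[
\partial(g,d)(r):=\bigcap_{\varepsilon>0}\Gamma_\varepsilon(r),
\qquad
\Gamma_\varepsilon(r):=\overline{\mathrm{co}}\,
\{(g'(s),d'(s)):|s-r|<\varepsilon\},
\]
where $s$ runs over the points at which both derivatives exist. If
$g,d\in C^1$, it consists of the single point $(g'(r),d'(r))$.

\begin{theorem}
\label{thm:main}
Let $n\ge2$, assume (H1)--(H3), and let $(\bar u,\bar p,\bar f)$ be a
local minimizer. Then there are $e,w\in W^{2,1}_2(Q_T)$ and
$\gamma,\delta\in L^\infty(Q_T)$, with
$(\gamma,\delta)\in\partial(g,d)(\bar u)$ a.e., such that
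\begin{equation}
\label{eq:adj}
\begin{gathered}
\partial_te+\varphi'(\bar u)\Delta e-\gamma\nabla\bar p\cdot\nabla e
-\delta\nabla\bar p\cdot\nabla w=\bar u-U,\\
\partial_tw+\dv(d(\bar u)\nabla w)+\dv(g(\bar u)\nabla e)=\bar p-P,\\
e|_{\partial\Omega}=w|_{\partial\Omega}=0,\qquad
e|_{t=T}=w|_{t=T}=0,
\end{gathered}
\end{equation}
and
\begin{equation}
\label{eq:vi}
N'(\bar f)(f-\bar f)\ge\int_{Q_T}w\,(f-\bar f)
\qquad\text{for all } f\in K .
\end{equation}
If $g,d\in C^1$, then $\gamma=g'(\bar u)$, $\delta=d'(\bar u)$, and
$(e,w)$ is unique. If $K=\Upsilon$, then
\begin{equation}
\label{eq:el}
-\beta_2\,\partial_t^2\bar f
+\frac{q\beta_1}{2}|\bar f|^{q-2}\bar f=w,
\end{equation}
with $\partial_t\bar f=0$ at $t=0$ and $t=T$ when $\beta_2>0$.
\end{theorem}

For $\varphi\in C^2$ one has
$\varphi'(\bar u)\Delta e=\dv(\varphi'(\bar u)\nabla e)
-\varphi''(\bar u)\nabla\bar u\cdot\nabla e$. For smooth
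coefficients, \eqref{eq:adj} and \eqref{eq:el} are thus the
conditions of \cite{ST2}, except that the factor printed there as
$2q_0\beta_1$ should read $q_0\beta_1$.

\begin{proof}
Let $Y$ be given by Lemma~\ref{lem:Y}. By Theorem~\ref{thm:diff},
$\bar f$ minimizes $I+N$ on
$K_\rho=\{f\in K:\|f-\bar f\|_\Upsilon\le\rho\}$ for some $\rho>0$.
Let $g_k,d_k$ be the convolutions of $g,d$ with a nonnegative
mollifier supported in $(-1/k,1/k)$. They satisfy (H1) with the same
constants and converge uniformly. Let $I_k$ be the corresponding
functional. By Lemma~\ref{lem:exist}(ii) and uniqueness of the state,
each $I_k$ is weakly sequentially continuous on $K_\rho$, and
\begin{equation}
\label{eq:Ik}
f_k\in K_\rho,\quad f_k\rightharpoonup f\ \text{in }\Upsilon
\quad\Longrightarrow\quad I_k(f_k)\to I(f).
\end{equation}
The same holds along subsequences. In particular,
$I_k(f)+N(f)+N(f-\bar f)$ has a minimizer $f_k$ on $K_\rho$, and
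\[
I_k(f_k)+N(f_k)+N(f_k-\bar f)\le I_k(\bar f)+N(\bar f).
\]
Pass to a subsequence with $f_k\rightharpoonup\hat f\in K_\rho$. By
\eqref{eq:Ik} and weak lower semicontinuity,
\[
I(\hat f)+N(\hat f)+\limsup_kN(f_k-\bar f)\le I(\bar f)+N(\bar f)
\le I(\hat f)+N(\hat f).
\]
Hence $f_k\to\bar f$ in $\Upsilon$, and so in $Y$ and in $X$.

Let $(u_k,p_k)$ and $(e_k,w_k)$ be the state and the adjoint state
\eqref{eq:adjC1} for $g_k,d_k,f_k$. For large $k$ we have
$\|f_k-\bar f\|_\Upsilon<\rho$. We may then differentiate along the
segment from $f_k$ to any $f\in K$, and Theorem~\ref{thm:diff} gives
\begin{equation}
\label{eq:vik}
\big(N'(f_k)+N'(f_k-\bar f)\big)(f-f_k)\ge\int_{Q_T}w_k\,(f-f_k).
\end{equation}
The set $\{f_k\}\cup\{\bar f\}$ is compact in $Y$, so the gradients
of the states form a tame family by Theorem~\ref{thm:reg}. By
Lemma~\ref{lem:exist}(ii), along a further subsequence,
$(u_k,p_k)\to(\bar u,\bar p)$ in $L^2$ and a.e., and
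$\nabla p_k\to\nabla\bar p$ in $L^2$. Then
$\varphi'(u_k)\to\varphi'(\bar u)$ a.e. We may also assume that
$(g_k'(u_k),d_k'(u_k))$ has a weak-$*$ limit $(\gamma,\delta)$. By
Lemma~\ref{lem:cont}, $(e_k,w_k)$ converges weakly in $W\times W$ to
the solution $(e,w)$ of \eqref{eq:adj}. Since $N'$ is continuous and
$N'(0)=0$, the limit of \eqref{eq:vik} is \eqref{eq:vi}.

It remains to locate $(\gamma,\delta)$. At a point where
$u_k\to\bar u$, and for any $\varepsilon>0$, the vector
$(g_k'(u_k),d_k'(u_k))$ lies in the closed convex set
$\Gamma_\varepsilon(\bar u)$ for all large $k$. By Mazur's lemma,
suitable convex combinations of the tails of this sequence converge
a.e.\ to $(\gamma,\delta)$. Hence
$(\gamma,\delta)\in\partial(g,d)(\bar u)$ a.e.

Uniqueness in the $C^1$ case is part of Theorem~\ref{thm:diff}. If
$K=\Upsilon$, then \eqref{eq:vi} is an equality, and test functions
in $C_c^\infty(Q_T)$ give \eqref{eq:el}. When $\beta_2>0$ it follows
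that $\partial_t^2\bar f\in L^1(Q_T)$. So $\partial_t\bar f$ has
traces at $t=0$ and $t=T$, and test functions in
$C^\infty(\bar Q_T)$ show that they vanish.
\end{proof}


\subsection{Sharpness of the Exponent}

We first show that $q_*$ cannot be lowered in
Theorem~\ref{thm:main}. The condition on $g$ and $d$ below holds, for
instance, if near $0$ they are the quadratic laws $g(r)=r^2$ and
$d(r)=r^2+(1-r)^2$.

\begin{theorem}
\label{thm:sharp}
Let $n\ge2$ and $1<q<q_*$. Assume (H1), with $g,d\in C^1$ and
$g(0)=g'(0)=0\ne d'(0)$. Let $u_0=p_0=0$ and $U\in L^2(Q_T)$. Then
there are $P\in L^2(Q_T)$ and a set $K$, equal to $\Upsilon$ or to a
closed half-space of $\Upsilon$, such that $J$ has a unique minimizer
among the admissible triples, and \eqref{eq:adj} has no solution in
$W^{2,1}_2(Q_T)^2$ at this minimizer. If $q=2$, $\beta_2=0$ and
$n\ge7$, one can take $K=\Upsilon$.
\end{theorem}

\begin{proof}
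\emph{Step 1: reduction.} Test the first equation of \eqref{P} with
$S_\varepsilon'(u)=\max\{-1,\min\{1,u/\varepsilon\}\}$, where
$S_\varepsilon(0)=0$. Since $|g(u)|\le c_2|u|$,
\[
\int_\Omega S_\varepsilon(u(t))\le\frac1\varepsilon
\int_0^t\!\!\int_{\{|u|<\varepsilon\}}
\big(c_2\varepsilon|\nabla p||\nabla u|-c_1|\nabla u|^2\big)
\le C\varepsilon\|\nabla p\|_2^2 .
\]
Letting $\varepsilon\to0$, we see that the weak solutions are exactly
the pairs $(0,p)$ with $p\in V$, $p(0)=0$ and
$\partial_tp-d_0\Delta p=f$, where $d_0=d(0)$.

Let $q'=q/(q-1)$. Suppose we have such a solution $(0,\bar p)$ with
control $\bar f\in\Upsilon$, and a function $w$ that is a limit of
$C_c^\infty(Q_T)$ functions in $W\cap L^{q'}(Q_T)$, such that
\begin{equation}
\label{eq:bad}
\nabla\bar p\cdot\nabla w\notin L^2(Q_T).
\end{equation}
Define a functional $\Lambda\in\Upsilon'$ and the data by
\begin{gather*}
\Lambda(h)=N'(\bar f)h-\int_{Q_T}wh,\\
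K=\{f\in\Upsilon:\Lambda(f-\bar f)\ge0\},\qquad
P=\bar p-\partial_tw-d_0\Delta w .
\end{gather*}
For admissible $(0,p,f)$, testing with the smooth approximations of
$w$ gives $\int_{Q_T}(\bar p-P)(p-\bar p)=-\int_{Q_T}w(f-\bar f)$. By
convexity of $N$,
\[
J(0,p,f)-J(0,\bar p,\bar f)\ge
\tfrac12\|p-\bar p\|_2^2+\Lambda(f-\bar f).
\]
So $(0,\bar p,\bar f)$ is the unique minimizer. The second equation
of \eqref{eq:adj} is now a backward heat equation, whose only
solution in $W$ is our $w$. The first reads
\[
\partial_te+\varphi'(0)\Delta e+U=d'(0)\nabla\bar p\cdot\nabla w .
\]
By \eqref{eq:bad}, no $e\in W$ satisfies it.

\emph{Step 2: choice of exponents.} There are three cases.
\begin{enumerate}
\item[(a)] If $\beta_2=0$, let $\theta=2$.
\item[(b)] If $\beta_2>0$ and $q\ge n/2$, then $q<n-2$ and
$q<(n+2)/2$. In particular $n>4$ and $q>2$. Choose $\theta$ with
$2q-n<\theta<\min\{2,n-4\}$.
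\item[(c)] If $\beta_2>0$ and $q<n/2$, let $\theta=0$.
\end{enumerate}
In each case $0\le\theta\le2$ and $\mu:=n+\theta>2q>2$. We can
therefore choose $\sigma$ with
\[
\max\Big\{0,\ \frac\mu2-2-\frac\mu{q'}\Big\}<\sigma<
\min\Big\{\frac\mu q-2,\ \frac\mu2-1\Big\}.
\]
In case (b) the left side is $0$, and we also require
$\sigma<(n-4-\theta)/2$.

\emph{Step 3: construction.} Take disjoint balls $B_{r_k}(x_k)$ in a
compact subset of $\Omega$, with $r_k=2^{-k}r_0\le1$. Fix nonzero
$\chi\in C_c^\infty(B_1(0))$ and $\eta\in C_c^\infty(-T/4,T/4)$. Put
$\zeta=\partial_{x_1}\chi$ and
\[
\zeta_k(x,t)=\zeta\Big(\frac{x-x_k}{r_k}\Big)\,
\eta\Big(\frac{t-T/2}{r_k^\theta}\Big),\qquad
w=\sum_kr_k^{\sigma+2-\mu/2}\zeta_k .
\]
The norm $\|\partial_t^i\nabla^j\zeta_k\|_s$ is a constant multiple
of $r_k^{\mu/s-\theta i-j}$. The terms of $w$ are thus
$O(r_k^\sigma)$ in $W$ and $O(r_k^{\sigma+2-\mu/2+\mu/q'})$ in
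$L^{q'}$. The series converges in both spaces.

In cases (a) and (b), let $\bar p=\sum_kr_k^{-\sigma}\zeta_k$ and
$\bar f=\partial_t\bar p-d_0\Delta\bar p$. The terms of $\bar p$ are
$O(r_k^{\mu/2-1-\sigma})$ in $V$; for the time derivative we use
$\zeta=\partial_{x_1}\chi$. The terms of $\bar f$ are
$O(r_k^{\mu/q-2-\sigma})$ in $L^q$. In case (b) their time
derivatives are $O(r_k^{(n-4-\theta)/2-\sigma})$ in $L^2$. Hence
$\bar p\in V$ and $\bar f\in\Upsilon$. On
$B_{r_k}(x_k)\times(0,T)$, the $L^2$ norm of
$\nabla\bar p\cdot\nabla w$ equals
$r_k^{2-\mu/2}\|\nabla\zeta_k\|_4^2$. This is a positive constant
independent of $k$, and \eqref{eq:bad} follows.

In case (c), let $\Psi(x)=\sum_kr_k^{-\sigma}\zeta((x-x_k)/r_k)$. The
same computation gives $\Psi\in H^1_0(\Omega)$,
$\Delta\Psi\in L^q(\Omega)$ and
$\nabla\Psi\cdot\nabla w\notin L^2(Q_T)$. Take the time-independent
control $\bar f=-d_0\Delta\Psi\in\Upsilon$. Its state is
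$\bar p=\Psi-\exp(td_0\Delta)\Psi$. The last term is smooth in $Q_T$,
and $w$ has compact support in $Q_T$. So \eqref{eq:bad} holds again.

\emph{Step 4: the unconstrained case.} Let $q=2$, $\beta_2=0$ and
$n\ge7$. Keep $\bar p$ and $\bar f$ from case (a), with
$\sigma=(n-6)/4$, but take $w=\beta_1\bar f$. Then $\Lambda=0$, so
$K=\Upsilon$. The terms of $w$ are
$O(r_k^{\mu/2-4-\sigma})=O(r_k^\sigma)$ in $W$. With
$\xi(x,t)=\zeta(x)\eta(t)$, the $L^2$ norm of
$\nabla\bar p\cdot\nabla w$ on each $B_{r_k}(x_k)\times(0,T)$ equals
that of $\beta_1\nabla\xi\cdot\nabla(\partial_t\xi-d_0\Delta\xi)$ on
$\mathbb{R}^{n+1}$. This function is not zero, because its integral
is $\beta_1d_0\int|\Delta\xi|^2$. Hence \eqref{eq:bad} holds.
\end{proof}

Below the exponent $(n+2)/2$, the control need not even determine the
state.

\begin{theorem}
\label{thm:nonuniq}
Let $n\ge2$, $\varphi(r)=r$ and $u_0=p_0=0$. There are smooth
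coefficients $g=d$ satisfying (H1), and a control $f$ that belongs to
$L^q(Q_T)$ for all $1\le q<(n+2)/2$, such that \eqref{P} has two
different weak solutions.
\end{theorem}

\begin{proof}
We construct two self-similar solutions with the same source. Only
the first one reaches the values of $u$ at which $d\ne1$.

\emph{Step 1: self-similar solutions.} Assume $0\in\Omega$, and put
$\nu=n/2$ and $s=|x|^2/(4t)$. For functions $z$ and $A$ of $s$,
\[
\partial_tz=-t^{-1}s^{1-\nu}\,(s^\nu z'),\qquad
\dv(A\nabla z)=t^{-1}s^{1-\nu}\,(As^\nu z')' .
\]
Let $\Theta$ be smooth on $[0,\infty)$, vanish near $0$, and decay
exponentially together with its derivatives. Define
\begin{equation}
\label{eq:prof}
v[\Theta](s)=s^{-\nu}\Theta(s)
-\nu\int_s^\infty\tau^{-\nu-1}\Theta\,d\tau,\qquad
\pi[\Theta](s)=\int_s^\infty
\tau^{-\nu}\frac{\Theta'+\Theta}{d(v[\Theta])}\,d\tau .
\end{equation}
Then $s^\nu v'=\Theta'$ and $d(v)s^\nu\pi'=-(\Theta'+\Theta)$. For
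$g=d$, the pair $(u,p)=(v[\Theta],\pi[\Theta])$ therefore solves both
equations of \eqref{P} in $\mathbb{R}^n\times(0,\infty)$, with
\begin{equation}
\label{eq:force}
f=t^{-1}s^{1-\nu}\Big((\Theta'+\Theta)'
+\frac{\Theta'+\Theta}{d(v[\Theta])}\Big).
\end{equation}

\emph{Step 2: two profiles with the same source.} For bounded $B$
with compact support in $[s_0,\infty)$, $s_0>0$, let
\[
\Theta_B(s)=\int_0^s(s-\tau)\exp(\tau-s)B(\tau)\,d\tau,
\qquad\text{so that}\quad\Theta_B''+2\Theta_B'+\Theta_B=B .
\]
Formula \eqref{eq:prof} defines a continuous function $v[\Theta_B]$,
with $\sup|v[\Theta_B]|\le C(s_0)\int|B|$. Take $B=\mathbf{1}_E$,
where $E=[1,1+\varepsilon]$ and $\varepsilon\le1$. Then
$\Theta_B\ge0$ everywhere, $\Theta_B\le\varepsilon^2/2$ on $E$, and
$\Theta_B\ge\varepsilon\exp(-3)$ on $[3,4]$. We can thus fix
$\varepsilon$ so small that $Z:=v[\Theta_{\mathbf{1}_E}]$ is negative
on $E$.

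Choose $v_1\in C_c^\infty(0,\infty)$, nondecreasing on $(0,1]$, such
that $v_1\le1$, $\{v_1=1\}=E$ and
$\int_0^\infty\tau^{\nu-1}v_1\,d\tau=0$. Then
$\Theta_1(s)=\int_0^s\tau^\nu v_1'\,d\tau$ belongs to
$C_c^\infty(0,\infty)$, and $v[\Theta_1]=v_1$. On $E$ we have
$\Theta_1'+\Theta_1=\Theta_1(1)=:\theta_0>0$. The function $Z$ is
bounded and lies below a negative constant near $E$, while $v_1$
stays away from $1$ elsewhere. Hence we can fix $\kappa\in(0,1)$ with
\begin{equation}
\label{eq:gap}
\sup_s\,(v_1+\kappa\theta_0Z)<1 .
\end{equation}

For $0<\lambda<1/2$, let $\chi_\lambda:\mathbb{R}\to[0,1]$ be smooth,
equal to $0$ on $(-\infty,1-\lambda]$ and to $1$ on $[1,\infty)$. Put
\[
g=d=\frac1{1+\kappa\chi_\lambda},\qquad
B_\lambda=\chi_\lambda(v_1)(\Theta_1'+\Theta_1),\qquad
\Theta_2=\Theta_1+\kappa\Theta_{B_\lambda}.
\]
As $\lambda\to0$, $B_\lambda\to\theta_0\mathbf{1}_E$ in $L^1$, with
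supports in a fixed compact subset of $(0,\infty)$. So $v[\Theta_2]$
tends uniformly to $v_1+\kappa\theta_0Z$. By \eqref{eq:gap} we can
fix $\lambda$ such that $v[\Theta_2]\le1-2\lambda$, and then
$d(v[\Theta_2])=1$. For both $\Theta=\Theta_1$ and $\Theta=\Theta_2$,
the bracket in \eqref{eq:force} equals
\[
\Theta_1''+2\Theta_1'+\Theta_1+\kappa B_\lambda
\in C_c^\infty(0,\infty).
\]
We have obtained two solutions $(u_1,p_1)$ and $(u_2,p_2)$ in the
whole space with the same $f$. Since
$\int_{\mathbb{R}^n}|f(x,t)|^q\,dx=Ct^{n/2-q}$, this control lies in
$L^q(Q_T)$ for all $q<(n+2)/2$.

Each function $z\in\{u_1,p_1,u_2,p_2\}$ satisfies
\[
\|z(t)\|_{2,\mathbb{R}^n}\le Ct^{\frac n4},\qquad
\|\nabla z(t)\|_{2,\mathbb{R}^n}\le Ct^{\frac{n-2}4},\qquad
\|\partial_tz(t)\|_{\rho,\mathbb{R}^n}\le Ct^{\frac n{2\rho}-1}.
\]
Take $2n/(n+2)<\rho<n$, so that
$L^\rho(\Omega)\subset H^{-1}(\Omega)$ and the last bound is square
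integrable on $(0,T)$. Then $\eta z\in V$ and $(\eta z)(0)=0$ for
every $\eta\in C_c^\infty(\Omega)$.

\emph{Step 3: boundary conditions.} Fix $\eta\in C_c^\infty(\Omega)$
with $0\le\eta\le1$ and $\eta=1$ on a ball centred at $0$. For
$t\le T_0$, with $T_0$ small, $u_1,p_1$ and $f$ are supported in this
ball. So $(u_1,p_1)$ is a weak solution of \eqref{P} on $(0,T_0)$.
The pair $(\eta u_2,\eta p_2)$ solves the linear system
\[
\partial_tu-\Delta u-\Delta p=R_1,\qquad
\partial_tp-\Delta p=f+R_2,
\]
where $R_1,R_2$ are bounded because the profiles decay exponentially.
Let $(y_1,y_2)$ solve this system with right-hand sides $R_1,R_2$ and
zero initial and boundary values. The $L^m$ theory of the heat
equation \cite[Ch.~IV]{lsu}, applied to $y_2$ and then to $y_1$ with
$m$ large, shows that $y_1$ is continuous on
$\bar\Omega\times[0,T_0]$. After decreasing $T_0$ we have
$|y_1|\le\lambda$, and so $\eta u_2-y_1\le1-\lambda$. On this range
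$g=d=1$. Thus $(\eta u_2-y_1,\eta p_2-y_2)$ is a weak solution of
\eqref{P} on $(0,T_0)$ with the same control. It differs from
$(u_1,p_1)$, because $u_1=1$ on a set of positive measure.

Finally, set $f=0$ for $t>T_0$, and continue both solutions up to
time $T$ by Lemma~\ref{lem:exist}(i).
\end{proof}


\begin{thebibliography}{99}

\bibitem{ABC}
D. Albritton, E. Bru\'e and M. Colombo, Non-uniqueness of Leray
solutions of the forced Navier--Stokes equations, Ann. of Math. 196
(2022), 415--455.

\bibitem{Amann}
H. Amann, Dynamic theory of quasilinear parabolic systems III. Global
existence, Math. Z. 202 (1989), 219--250.

\bibitem{Barbu}
V. Barbu, \emph{Optimal Control of Variational Inequalities}, Pitman,
Boston, 1984.

\bibitem{blp}
A. Bensoussan, J.-L. Lions and G. Papanicolaou, \emph{Asymptotic
Analysis for Periodic Structures}, North-Holland, Amsterdam, 1978.

\bibitem{BN}
L. Bonifacius and I. Neitzel, Second order optimality conditions for
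optimal control of quasilinear parabolic equations, Math. Control
Relat. Fields 8 (2018), 1--34.

\bibitem{CJSY}
J. A. Carrillo, A. J\"ungel, J. Skrzeczkowski and Y. Yao,
Non-uniqueness of weak solutions to cross-diffusion systems with
advection, arXiv:2606.25783.

\bibitem{CC}
E. Casas and K. Chrysafinos, Analysis and optimal control of some
quasilinear parabolic equations, Math. Control Relat. Fields 8
(2018), 607--623.

\bibitem{CRR}
C. Choquet, C. Rosier and L. Rosier, Well posedness of general
cross-diffusion systems, J. Differential Equations 300 (2021); see
also arXiv:2108.13221.

\bibitem{CNR}
C. Clason, V. H. Nhu and A. R\"osch, Optimal control of a non-smooth
quasilinear elliptic equation, arXiv:1810.08007.

\bibitem{EP}
C. Elbar and G. Parker, Interfaces and non-uniqueness in a
cross-diffusion system with independent drifts, arXiv:2606.25781.

\bibitem{mad}
G. Gagneux and M. Madaune-Tort, \emph{Analyse math\'ematique de
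mod\`eles non lin\'eaires de l'ing\'enierie p\'etroli\`ere},
Springer, Berlin, 1996.

\bibitem{Krylov}
N. V. Krylov, On parabolic Adams's, the Chiarenza--Frasca theorems,
and some other results related to parabolic Morrey spaces, Math. Eng.
5 (2023); arXiv:2110.09555.

\bibitem{lsu}
O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva,
\emph{Linear and Quasi-linear Equations of Parabolic Type}, Transl.
Math. Monogr. 23, AMS, Providence, 1968.

\bibitem{LN}
D. Le and T. T. Nguyen, Global existence for a class of triangular
parabolic systems on domains of arbitrary dimension, Proc. Amer.
Math. Soc. 133 (2005), 1985--1992.

\bibitem{LS}
H.-C. Lee and T. Shilkin, Analysis of optimal control problems for
the two-dimensional thermistor system, SIAM J. Control Optim. 44
(2005), 268--282.

\bibitem{MMR}
H. Meinlschmidt, C. Meyer and J. Rehberg, Optimal control of the
thermistor problem in three spatial dimensions, arXiv:1603.04305.

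\bibitem{SMT}
M. R. Sidi Ammi, A. B. Malinowska and D. F. M. Torres, Optimal
control for a steady state dead oil isotherm problem, Control
Cybernet. 42 (2013), no.~2; arXiv:1304.6139.

\bibitem{ST1}
M. R. Sidi Ammi and D. F. M. Torres, Existence and regularity of
optimal solution for a dead oil isotherm problem, arXiv:math/0608378.

\bibitem{ST2}
M. R. Sidi Ammi and D. F. M. Torres, Necessary optimality conditions
for a dead oil isotherm optimal control problem, arXiv:math/0612376.

\bibitem{ST3}
M. R. Sidi Ammi and D. F. M. Torres, Necessary optimality condition
for a discrete dead oil isotherm optimal control problem,
arXiv:0801.4332.

\bibitem{Vishik}
M. Vishik, Instability and non-uniqueness in the Cauchy problem for
the Euler equations of an ideal incompressible fluid. Part I,
arXiv:1805.09426.

\end{thebibliography}

\end{document}
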